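# A Coupling Proof of the Generalization Bound for (Wasserstein) Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An and Gao showed that, under a transport inequality, the robust empirical loss of a Lipschitz, piecewise Hölder smooth function bounds its true loss up to a higher-order remainder. We give a short proof, based on one pointwise inequality and one coupling. It treats robust and Wasserstein robust optimization together, needs neither duality nor worst-case distributions, and gives a smaller remainder. The radius printed in the original theorem differs from the one derived in its proof, and one step of that proof uses independence. We recover the derived bound in full, and the printed one under a variance condition that allows dependent data.

## 1 Introduction

Let $\mathscr F$ be a family of losses on $\mathscr X=(\mathbb R^d,\|\cdot\|)$, and let $\hat x^1,\dots,\hat x^n$ be a sample with empirical distribution $\mathbb P_n$. We want to bound $\mathcal L^{\mathsf{true}}(f)=\mathbb E_{\mathbb P_{\mathsf{true}}}[f]$ by the *robust loss*

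$$\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho)=\sup\Big\{\frac1n\sum_{i=1}^n f(x^i):\ \frac1n\sum_{i=1}^n\|x^i-\hat x^i\|^p\le\varrho^p\Big\}\tag{RO}$$

or by the *Wasserstein robust loss*

$$\mathcal L^{\mathsf{wo}}_{n,p}(f;\varrho)=\sup\big\{\mathbb E_{\mathbb P}[f]:\ \mathcal W_p(\mathbb P,\mathbb P_n)\le\varrho\big\}.\tag{WO}$$

Since $\mathcal L^{\mathsf{ro}}_{n,p}\le\mathcal L^{\mathsf{wo}}_{n,p}$, it suffices to treat (RO).

The main theorem of An and Gao [1, Theorem 1] gives such a bound for $p\in(1,2]$. Its proof starts from a concentration inequality in dual form [4, Lemma 5]. It expands the population and empirical dual problems around a gradient regularizer, and compares the two regularizers. It then passes from (WO) to (RO) through the structure of worst-case distributions [6] and a lower bound on the dual multiplier.

We argue directly. If the bound failed too often, the transport inequality would couple a failing sample $X$ with a nearby unconditioned sample $Y$. We give each point of $X$ a perturbation budget determined by the slopes of $f$ at $Y$. On average, these budgets raise the loss of $X$ to that of $Y$, whose mean is the true loss. This contradicts the failure of the bound.

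The argument gives Theorem 1, which holds for every sampling distribution allowed in [1]. Theorem 2 recovers the bound of [1] with its constants. We do not prove the *printed* radius in every case, and neither does the argument in [1]. Remark 1 says exactly what is left. The adversarial bounds of [1] are not considered here.

### Related Literature

*Stochastic setting.* Gao [4] proved the corresponding bounds for i.i.d. data, with smooth losses when $p=2$. The only proof we know of the piecewise smooth theorem is that of [1]. Azizian, Iutzeler and Malick [2] and Le and Malick [7] obtain bounds without remainder, with different radii, for i.i.d. data on compact spaces. Birrell and Shen [3] study fixed radii and general transport costs. All of these works use the dual problem.

*Concentration.* Applying a transport inequality to a conditioned measure is Marton's argument [8, 9]. Our contribution is to build a feasible point of (RO) from her coupling.

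*Regularization.* The Taylor estimate with a margin term is due to Gao, Chen and Kleywegt [5]; see [1, (4)]. Budgets proportional to a power of the slope, and the cutoff for long displacements, appear in [1, Appendix B.1]. We prove the versions we need.

## 2 Preliminaries

**Notations** Let $p\in[1,2]$ and $1/p+1/q=1$. The sample has law $\mu$ on $\mathscr X^n$, and $\mathbb P_{\mathsf{true}}$ is the average of its $n$ marginals. Independence is assumed only where stated. Suprema over $\mathscr F$ are taken to be measurable. The *local slope* of $f$ is

$$|\partial f|(x)=\limsup_{z\to x}\frac{(f(z)-f(x))_+}{\|z-x\|},$$

which equals $\|\nabla f(x)\|_*$ where $f$ is differentiable. We write $S_f=\||\partial f|\|_{q,\mathbb P_{\mathsf{true}}}$.

**Assumptions** The following are Assumptions 1, 2, 3, 5 and 6 of [1].

**Assumption 1.** *The losses share a Lipschitz constant $L>0$.*

**Assumption 2.** *There are $h,\alpha>0$ such that each $f\in\mathscr F$ admits a partition of $\mathscr X$ into pieces, inside each of which $f$ is differentiable and $\|\nabla f(x)-\nabla f(y)\|_*\le h\|x-y\|^\alpha$.*

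**Assumption 3.** *The number $\eta=\inf_{f}S_f$ is positive.*

**Assumption 4.** *The law $\mu$ has a finite $p$-th moment and satisfies $T_p(\tau_n)$: for the metric $(\sum_i\|x^i-y^i\|^p)^{1/p}$, we have $\mathcal W_p^2(\nu,\mu)\le\tau_n\int\log(d\nu/d\mu)\,d\nu$ whenever $\nu$ has a finite $p$-th moment.*

**Assumption 5.** *The family is $\mathscr F=\{f_\theta\}_{\theta\in\Theta}$, with $\|f_\theta-f_{\theta'}\|_\infty\le\kappa\|\theta-\theta'\|_\Theta$.*

Let $N<\infty$ be the least size of a $1/n$-cover of $\Theta$. Let $d_f(x)$ be the distance from $x$ to the boundaries of the pieces of $f$, and put

$$e(\rho)=\sup_f\mathbb E_{\mathbb P_{\mathsf{true}}}[(\rho-d_f)_+],\qquad e_n(\rho)=\sup_f\mathbb E_{\mathbb P_n}[(\rho-d_f)_+].$$

**Transport inequalities** Put $\sigma^2=\tau_n/n^{2/p}$. The measure $\mu(\cdot\mid A)$ has relative entropy $\log(1/\mu(A))$ with respect to $\mu$. So if $\mu(A)\ge e^{-r^2/\sigma^2}$, an optimal coupling satisfies

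$$X\sim\mu(\cdot\mid A),\qquad Y\sim\mu,\qquad \mathbb E\Big[\frac1n\sum_i\|X^i-Y^i\|^p\Big]\le r^p.\tag{1}$$

**Normalized slopes** For $p>1$, define

$$w_f=\big(|\partial f|/S_f\big)^q,\qquad U_f(y)=\frac1n\sum_iw_f(y^i),\qquad V=\sup_f\operatorname{Var}_\mu(U_f).$$

Then $\mathbb E_\mu[U_f]=1$ and $0\le w_f\le B:=(L/\eta)^q$. Hence $V\le B-1$ always, and $V\le(B-1)/n$ for i.i.d. data. We also put $K=(pL/\eta)^{q-1}$.

## 3 Robustness and Coupling

This section treats a single loss. We first compare the best perturbation of a point $x$ with the loss at another point $y$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Let $\gamma\in[1,1+\alpha]$ and $C=L(h/L)^{(\gamma-1)/\alpha}$. For $x,y\in\mathscr X$, $b=\|x-y\|$ and $a\ge0$,*

$$\max_{\|z-x\|\le a}f(z)\ \ge\ f(y)+(a-b)|\partial f|(y)-C|a-b|^\gamma-L\big(|a-b|-d_f(y)\big)_+ .$$

The budget $a$ is spent walking from $x$ toward $y$, and any surplus is spent going uphill from $y$. From now on, $\gamma=(1+\alpha)\wedge p$ unless stated otherwise. Averaging Lemma 1 over the coupling (1) gives the next result.

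**Proposition 1.** *Let $p\in(1,2]$ and suppose Assumptions 1–4 hold. Fix $f\in\mathscr F$, $r>0$, $\varrho\ge0$, and a Borel function $\varphi:\mathscr X^n\to[0,2]$ with $r^p\varphi^pU_f\le\varrho^p$. With probability at least $1-e^{-r^2/\sigma^2}$,*

$$\mathcal L^{\mathsf{true}}(f)\le\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho)+rS_f\big(1-\mathbb E_\mu[\varphi U_f]\big)+C(\varrho^\gamma+r^\gamma)+Le(Kr).\tag{2}$$

The factor $\varphi$ rescales the budgets to make them feasible for (RO). The first-order term is an expectation under $\mu$, so we can remove it without any concentration estimate for empirical slopes.

## 4 Generalization Bounds for (Wasserstein) Robust Optimization

### 4.1 Main Bounds

**Theorem 1.** *Let $p\in(1,2]$ and $t>0$, and suppose Assumptions 1–5 hold. Let*

$$\varrho\ge(1+V)^{1/p}\,\sigma\sqrt{t+\log N}.$$

*With probability at least $1-e^{-t}$, every $f\in\mathscr F$ satisfies*

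$$\mathcal L^{\mathsf{true}}(f)\le\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho)+2C\varrho^{\gamma}+Le(K\varrho)+\frac{2\kappa}n.$$

The remainder is deterministic. For i.i.d. data, the factor $(1+V)^{1/p}$ is $1+O(1/n)$, whereas the corresponding factor in [1] exceeds one by at least order $n^{-1/2}$.

We now state the bound in the form given by An and Gao. Put $\tilde\eta=\inf_f\||\partial f|\|_{q,\mathbb P_n}$ and $\tilde K=(pL/\tilde\eta)^{q-1}$. Their constants are $C_0=\tilde C_0=C$ if $p\le1+\alpha$. Otherwise they are $C_0=h(1\vee K^{1+\alpha})$ and $\tilde C_0=h(1\vee\tilde K^{1+\alpha})$. In both cases $C_0,\tilde C_0\ge C$. Consider the inequality

$$\mathcal L^{\mathsf{true}}(f)\le\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho)+(C_0+\tilde C_0)\varrho^\gamma+2Le_n(\tilde K\varrho)+2Le(K\varrho)+\frac{2\kappa}n\quad\forall f\in\mathscr F.\tag{3}$$

It implies both conclusions of [1, Theorem 1], and it removes their extra term $\frac{2L}n(L/\lambda_n)^{q-1}$ for (RO).

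Let $\mathfrak R_n=\mathbb E\sup_f\frac1n\sum_i\varepsilon_iw_f(\hat x^i)\ge0$, where the $\varepsilon_i$ are independent uniform signs. Set

$$u=t+\log(1+N),\qquad \xi(v)=2\mathfrak R_n+B\sqrt{\frac v{2n}},\qquad\varrho_n(v)=(1-\xi(v))^{-1/q}\sigma\sqrt u,$$

where, as in [1], the radius is defined when $\xi(v)<1$.

For i.i.d. data, the textbook Rademacher bound [10, Theorem 3.3], applied to the $[0,B]$-valued functions $w_f$, states that

$$\mu\big\{U_f\ge1-\xi(v)\text{ for all }f\in\mathscr F\big\}\ge1-e^{-v},\qquad v>0.\tag{4}$$

**Theorem 2** (the bound of An and Gao)**.** *Let $p\in(1,2]$ and $t>0$, and suppose Assumptions 1–5 hold.*

*(i) Suppose the data are i.i.d., or more generally satisfy (4). Then (3) holds at $\varrho=\varrho_n(u)$ with probability at least $1-e^{-t}$, and at $\varrho=\varrho_n(t)$ with probability at least $1-2e^{-t}$.*

*(ii) Suppose $(q-1)V\le\xi(t)$. Then (3) holds at $\varrho=\varrho_n(t)$ with probability at least $1-e^{-t}$. For i.i.d. data this applies whenever $nt\ge2(q-1)^2$, which for $p=2$ means $nt\ge2$.*

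**Remark 1.** Part (i) contains everything that the argument of [1] yields. The printed theorem goes beyond that argument in two ways.

- It uses $\varrho_n(t)$ with probability $1-e^{-t}$. The proof in [1, Appendix C.1] ends by replacing $t$ with $u$, which produces $\varrho_n(u)$. Compare [4, Corollary 3], where the replacement is made in both factors of the radius.
- It allows dependent data, but the proof uses (4), obtained in [1, Lemma 5] from McDiarmid's inequality. Assumptions 1–5 do not imply (4). For instance, take $p=2$ and $\mathscr F=\{x\mapsto x_+\}$, and let all $n$ observations equal one standard Gaussian variable. Then $T_2(2n)$ holds and $\mathfrak R_n=0$, but $U_f=0$ with probability $1/2$.

Part (ii) proves the printed statement, for independent or dependent data, when $(q-1)V\le\xi(t)$. Without that condition we neither prove nor refute it. Theorem 1, and Proposition 2 below, still apply with their own radii.

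**Example 1** (Markov chains)**.** Consider a stationary chain satisfying Assumption 4. Suppose its transition operator has norm $\lambda<1$ on the mean-zero functions in $L^2(\mathbb P_{\mathsf{true}})$. Summing covariances gives $V\le\Lambda B/n$, where $\Lambda=\frac{1+\lambda}{1-\lambda}$. The printed statement therefore holds whenever $nt\ge2\Lambda^2(q-1)^2$.

### 4.2 Complements

The same tools give two further results, which Section 4.1 does not use. In both, $r=\sigma\sqrt{t+\log N}$. The first shows that an additive increase in the radius removes any need for smoothness or control of slopes.

**Proposition 2.** *Let $p\in[1,2]$ and $t,v>0$, and suppose Assumptions 1, 4 and 5 hold. With probability at least $1-e^{-t}$, every $f\in\mathscr F$ satisfies*

$$\mathcal L^{\mathsf{true}}(f)\le\mathcal L^{\mathsf{ro}}_{n,p}(f;r+\sigma\sqrt v)+L\sigma e^{-v}+\frac{2\kappa}n.$$

The second is the $p=1$ bound of [1, Theorem 2], with its order statistics taken uniformly over $\mathscr F$. Fix $\delta\in[0,\frac12)$ and put $k=n\wedge(\lfloor n^{1-\delta}\rfloor+1)$. Let $G(f)(x)=\sup_{z\ne x}(f(z)-f(x))_+/\|z-x\|$. Let $\Delta_n$ be the supremum over $f$ of the $k$-th smallest of the numbers $\|f\|_{\mathrm{Lip}}-G(f)(\hat x^i)$. Define $\tilde\Delta_n$ likewise, with $|\partial f|$ in place of $G(f)$.

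**Theorem 3.** *Let $p=1$ and $t>0$, and suppose Assumptions 1, 2, 4 and 5 hold. Put $\epsilon=2hn^{\alpha\delta}r^{1+\alpha}+2Le_n(n^\delta r)+2\kappa/n$. With probability at least $1-e^{-t}$, every $f\in\mathscr F$ satisfies*

$$\mathcal L^{\mathsf{true}}(f)\le\mathcal L^{\mathsf{wo}}_{n,1}(f;r)+r\Delta_n+\epsilon,\qquad\mathcal L^{\mathsf{true}}(f)\le\mathcal L^{\mathsf{ro}}_{n,1}(f;r)+r\tilde\Delta_n+\epsilon.$$

## 5 Concluding Remarks

To bound a robust loss from below, one feasible perturbation is enough, and Marton's coupling supplies it. This is why (RO) can be treated first and the dual problem never appears. It remains open whether the printed radius $\varrho_n(t)$ suffices at confidence $1-e^{-t}$ under Assumptions 1–5 alone.

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Write $g=|\partial f|(y)\le L$ and $E_y(s)=hs^{1+\alpha}+L(s-d_f(y))_+$. For every $s\ge0$,

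$$\max_{\|z-y\|=s}|f(z)-f(y)|\le gs+E_y(s),\qquad\max_{\|z-y\|\le s}f(z)\ge f(y)+gs-E_y(s).\tag{5}$$

Both are immediate if $d_f(y)=0$. Otherwise the open ball of radius $d_f(y)$ about $y$ lies inside one piece. For a unit vector $v$ and $s'=s\wedge d_f(y)$, Assumption 2 then gives

$$|f(y+s'v)-f(y)-s'\langle\nabla f(y),v\rangle|\le hs^{1+\alpha}.$$

The first inequality in (5) follows by using the Lipschitz bound on the remaining length $s-s'$. For the second, choose $v$ with $\langle\nabla f(y),v\rangle=g$ and stop at $y+s'v$.

Now let $s=|a-b|$. If $a\le b$, take the point $z$ of the segment $[x,y]$ at distance $a$ from $x$. It has distance $s$ from $y$, so the first inequality in (5) applies, as does $f(z)\ge f(y)-Ls$. If $a>b$, the ball of radius $a$ about $x$ contains the ball of radius $s$ about $y$. We can then use the second inequality in (5), or simply take $z=y$. In both cases,

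$$\max_{\|z-x\|\le a}f(z)\ge f(y)+(a-b)g-\big(E_y(s)\wedge Ls\big).$$

Finally, with $\beta=(\gamma-1)/\alpha\in[0,1]$,

$$hs^{1+\alpha}\wedge Ls\le(hs^{1+\alpha})^\beta(Ls)^{1-\beta}=Cs^\gamma.\qquad\square$$

### A.2 Proof of Proposition 1

Let $A$ be the set of samples on which (2) fails. It is open, since the robust loss is a Lipschitz function of the sample. Suppose $\mu(A)\ge e^{-r^2/\sigma^2}$, and take $(X,Y)$ as in (1). Put

$$b_i=\|X^i-Y^i\|,\qquad g_i=|\partial f|(Y^i),\qquad w_i=w_f(Y^i),\qquad a_i=r\varphi(Y)w_i^{1/p}.$$

Then

$$\frac1n\sum_ia_i^p\le\varrho^p,\qquad\frac1n\sum_ia_ig_i=rS_f\,\varphi(Y)U_f(Y),\qquad a_i\le2r(L/\eta)^{q-1}\le Kr.\tag{6}$$

The last step uses Bernoulli's inequality, $p^{q-1}\ge1+(p-1)(q-1)=2$. We claim that

$$\max_{\|z-X^i\|\le a_i}f(z)\ge f(Y^i)+a_ig_i-rS_f\Big(\frac{w_i}q+\frac{b_i^p}{pr^p}\Big)-C(a_i^\gamma+b_i^\gamma)-L\big(Kr-d_f(Y^i)\big)_+.\tag{7}$$

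- If $b_i\le Kr$, then $|a_i-b_i|\le a_i\vee b_i\le Kr$. So (7) follows from Lemma 1 and Young's inequality for the product $(g_i/S_f)(b_i/r)$.
- If $b_i>Kr$, walking toward $Y^i$ reaches a value of at least $f(Y^i)-L(b_i-a_i)\ge f(Y^i)+a_ig_i-Lb_i$. Since $(b_i/r)^{p-1}>pL/\eta\ge pL/S_f$, we have $Lb_i\le rS_f\,b_i^p/(pr^p)$. So (7) holds again.

Average (7) over $i$ and take expectations. By (6), the averaged left side is at most the robust loss of the sample $X$. On the right, $f(Y^i)$ averages to $\mathcal L^{\mathsf{true}}(f)$. By (1), the bracket multiplying $rS_f$ averages to at most $1/q+1/p=1$. Since $\gamma\le p$, Jensen's inequality bounds the average of $a_i^\gamma+b_i^\gamma$ by $\varrho^\gamma+r^\gamma$. Therefore

$$\mathbb E_\mu\big[\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho)\mid A\big]\ge\mathcal L^{\mathsf{true}}(f)-rS_f\big(1-\mathbb E_\mu[\varphi U_f]\big)-C(\varrho^\gamma+r^\gamma)-Le(Kr).$$

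On $A$, however, the robust loss is strictly less than the right side. This is a contradiction. $\square$

## B Proofs for Section 4

Fix the $N$ losses indexed by a minimal $1/n$-cover of $\Theta$. Every $f\in\mathscr F$ is uniformly within $\kappa/n$ of one of them. Passing to that loss changes each of $\mathcal L^{\mathsf{true}}$, $\mathcal L^{\mathsf{ro}}_{n,p}$ and $\mathcal L^{\mathsf{wo}}_{n,p}$ by at most $\kappa/n$. The remainders in Section 4 do not depend on $f$. It thus suffices to prove each bound for these $N$ losses, without the term $2\kappa/n$.

### B.1 Proof of Theorem 1

Put $r=\sigma\sqrt{t+\log N}$, $M=1+V$, and

$$\varphi=\Big(1+\frac{1-U_f/M}p\Big)_+\in[0,2].$$

The convex function $s\mapsto s^{-1/p}$ lies above its tangent at $1$. Hence $r^p\varphi^pU_f\le r^pM\le\varrho^p$. Since $\mathbb E_\mu[U_f]=1$ and $\mathbb E_\mu[U_f^2]\le M$,

$$\mathbb E_\mu[\varphi U_f]\ge1+\frac{1-\mathbb E_\mu[U_f^2]/M}p\ge1.$$

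As $r\le\varrho$, Proposition 1 gives the bound for each loss with failure probability at most $e^{-t}/N$. A union bound finishes the proof. $\square$

### B.2 Proof of Theorem 2

(i) Let $v\in\{t,u\}$, $\varrho=\varrho_n(v)$ and $r=\sigma\sqrt u\le\varrho$. Apply Proposition 1 with $\varphi=0$ and radius $0$. Outside an event of probability at most $Ne^{-u}+e^{-v}$, the event in (4) occurs and all $N$ losses satisfy

$$\mathcal L^{\mathsf{true}}(f)\le\mathbb E_{\mathbb P_n}[f]+rS_f+Cr^\gamma+Le(Kr).$$

The budgets $a_i=\varrho\,(w_f(\hat x^i)/U_f)^{1/p}$ satisfy $\frac1n\sum_ia_i^p=\varrho^p$ and $a_i\le\tilde K\varrho$. Lemma 1 with $x=y=\hat x^i$ gives

$$\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho)\ge\mathbb E_{\mathbb P_n}[f]+\varrho U_f^{1/q}S_f-C\varrho^\gamma-Le_n(\tilde K\varrho).$$

On the event in (4) we have $\varrho U_f^{1/q}\ge r$, so (3) follows. Finally, $Ne^{-u}+e^{-v}$ equals $e^{-t}$ for $v=u$, and is less than $2e^{-t}$ for $v=t$.

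(ii) We have $(1+V)^{q/p}\le e^{(q-1)V}\le e^{\xi(t)}\le(1-\xi(t))^{-1}$. So $\varrho_n(t)$ is admissible in Theorem 1, whose conclusion implies (3). For i.i.d. data with $nt\ge2(q-1)^2$,

$$(q-1)V\le(q-1)B/n\le B\sqrt{t/(2n)}\le\xi(t).\qquad\square$$

### B.3 Proofs for Section 4.2

Give $\mathscr X^n$ the metric $\mathbf d(x,y)=(\frac1n\sum_i\|x^i-y^i\|^p)^{1/p}$, for which $\mu$ satisfies $T_p(\sigma^2)$. Fix $f$, and write $m=\mathcal L^{\mathsf{true}}(f)$ and $F(y)=\frac1n\sum_if(y^i)$. The function $F$ is $\|f\|_{\mathrm{Lip}}$-Lipschitz for $\mathbf d$. It suffices to bound the failure probability for $f$ by $e^{-r^2/\sigma^2}=e^{-t}/N$.

*Proof of Proposition 2.* Put $\varrho=r+\sigma\sqrt v$ and $A=\{\mathcal L^{\mathsf{ro}}_{n,p}(f;\varrho)<m-L\sigma e^{-v}\}$. Suppose $\mu(A)\ge e^{-r^2/\sigma^2}$. For $z>0$, let $A_z=\{y:\mathbf d(y,A)\ge r+z\}$. If $\mu(A_z)>0$, the triangle inequality gives, as in [9],

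$$r+z\le\mathcal W_p\big(\mu(\cdot\mid A),\mu(\cdot\mid A_z)\big)\le r+\sigma\sqrt{\log(1/\mu(A_z))}.$$

Thus $\mu(A_z)\le e^{-z^2/\sigma^2}$. Integrating over $z\ge\sigma\sqrt v$ yields $\mathbb E_\mu[(\mathbf d(\cdot,A)-\varrho)_+]\le\frac{\sqrt\pi}2\sigma e^{-v}$. Walking from $A$ toward $y$ shows that

$$F(y)\le m-L\sigma e^{-v}+L(\mathbf d(y,A)-\varrho)_+.$$

Taking expectations gives $m<m$, a contradiction. $\square$

*Proof of Theorem 3.* Let $A=\{F<m-r\|f\|_{\mathrm{Lip}}\}$. If $\mu(A)\ge e^{-r^2/\sigma^2}$, the coupling (1) would give $\mathbb E[F(X)]\ge m-r\|f\|_{\mathrm{Lip}}$, which is impossible. We may therefore work on the event $m\le\mathbb E_{\mathbb P_n}[f]+r\|f\|_{\mathrm{Lip}}$.

Put $a=nr/k\le n^\delta r$. By (5), moving a point $x$ by at most $a$ can gain $a|\partial f|(x)-E_x(a)$. Doing so at the $k$ sample points with the largest local slopes proves the bound for (RO).

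For (WO), take $z\ne x$, and put $s=\|z-x\|$ and $\ell=(f(z)-f(x))/s$. If $s\ge a$, moving a fraction $a/s$ of a unit mass from $x$ to $z$ costs $a$ and gains $a\ell$. If $s<a$, then (5) gives

$$\ell\le|\partial f|(x)+E_x(s)/s\le|\partial f|(x)+E_x(a)/a,$$

so the local move gains at least $a\ell-2E_x(a)$. Staying at $x$ is also allowed. Hence the supremum of the gains at cost at most $a$ is at least $aG(f)(x)-2E_x(a)$. Applying this at the $k$ sample points where $G(f)$ is largest proves the bound for (WO). $\square$
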